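# Limits of Cross-study Stacking: Oracle Weights and Overlapping Training Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-study stacking fits learners on a library of training sets, which may overlap, and combines the fits linearly. Oracle inequalities compare the estimated weights with the best weights. We bound the accuracy of the oracle itself, over all learners. Throughout, the numbers of studies and training sets are fixed, the library does not depend on the data, and the number of learners grows subpolynomially.

We first consider a Bayesian model with many independent coordinates, a finitely supported prior and mutually absolutely continuous sampling distributions. There the best stack has exactly the limiting risk of the best additive estimator: once the learners are optimized, oracle weights gain nothing over equal weights.

We then consider Gaussian regression on one uniform covariate, with $K$ homogeneous studies, $N$ observations in total and a regression function of bounded variation. With $T\ge1/\alpha$ training sets of at most $\alpha N$ observations, the minimax risk of stacking is, as $N\to\infty$ and up to absolute constants,
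$$N^{-2/3}\max\Big\{1,\ \frac1{\alpha\log(eT\alpha)}\Big\}^{1/3}.$$
If the training sets are unions of $r$ whole studies, stacking can stay within a constant factor of merging, uniformly in $K$, if and only if $r$ is at least of order $\sqrt{K/\log K}$.

## 1 Introduction

When several studies record the same outcome and covariates, one can merge them or combine models fitted to parts of the collection. Patil and Parmigiani (2018) combine such models by stacking (Wolpert, 1992; Breiman, 1996). Ren et al. (2020) extend this approach to a *library of training sets*, whose members may span studies and overlap. Each of $L$ learners is trained on each set, and the resulting single-set prediction functions (SPFs) are combined linearly.

For the library consisting of the $K$ studies, Ren et al. prove that weights estimated with or without data reuse approach an oracle. Their bound has a term of order $\sqrt{\log(KL)/K}$ and a term for the error of the SPFs, which does not decrease with $K$. We ask how much could be gained by improving every component of the framework: the weights, the learners and the library.

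Several lines of work address parts of this question. Lower bounds for aggregation measure the cost of estimating weights for a given dictionary (Juditsky and Nemirovski, 2000; Tsybakov, 2003). Merging and ensembling have been compared for least squares, ridge regression and boosting (Guan et al., 2019; Shyr et al., 2022; Ramchandran and Mukherjee, 2026). Over Sobolev classes, averaging fits from disjoint subsets attains the merged rate if the subsets are not too numerous (Zhang et al., 2015; Shang and Cheng, 2017).

The closest negative results that we know are due to Banerjee et al. (2019) and Derumigny and Schmidt-Hieber (2023). The former show that averaging isotonic fits worsens their maximal risk. The latter prove bias–variance inequalities for all estimators, which constrain averages of independent fits with fixed weights. These arguments do not cover stacking weights, which are unrestricted real numbers computed from all the data, and they do not quantify the effect of overlap. Communication bounds (Zhu and Lafferty, 2018) do not apply either, because an SPF can encode its whole training set.

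We give three results. Proposition 1 identifies the exact limiting risk of oracle stacking in a model with many independent coordinates, for any pattern of overlap. Proposition 2 uses it to find the minimax risk of stacking over functions of bounded variation. Study-specific stacking has risk of order $n^{-2/3}K^{-1/3}$, where $n$ is the study size, against $(nK)^{-2/3}$ for merging. Using each observation in $\Gamma$ training sets can multiply the effective size of a set by order $\log(e\Gamma)$, and by no more. Proposition 3 treats libraries of whole studies. All three results keep the number of training sets fixed and allow subpolynomially many learners.

## 2 Oracle stacking

### 2.1 Notation

There are $K$ studies of size $n$, and $N=Kn$. A library $\mathcal D=\{D_1,\dots,D_T\}$ consists of sets of observation indices $(i,k)$. Learner $\ell$ trained on $D_t$ returns a square-integrable SPF $\hat Y_t^\ell$, and the stack is
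$$\hat Y_w=\sum_{t\le T}\sum_{\ell\le L}w_{\ell,t}\hat Y_t^\ell .$$
A learner is any measurable function of the indexed data in $D_t$ and of a random seed. The seed is independent of the data and shared by all learners. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 The regression model

Propositions 2 and 3 use the following conditions.

**C1.** The outcomes are $y_{i,k}=f(x_{i,k})+\epsilon_{i,k}$, with $x_{i,k}$ uniform on $[0,1]$ and $\epsilon_{i,k}\sim N(0,1)$, all independent. The function $f$ lies in the class $\mathcal F$ of functions whose supremum norm and total variation are at most 1.

**C2.** The numbers $K$ and $T$ are fixed, $n\to\infty$, and $\log L=o(\log n)$. The library may depend on $n$ but not on the data.

Condition C1 is a homogeneous case of the hierarchical model of Ren et al. Generalist prediction, for a new study, and specialist prediction, for an observed study, then have the same excess mean squared error. It equals $\|\hat Y_w-f\|^2$, with the norm of $L^2[0,1]$. Define
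$$\mathcal R(\mathcal D,L)=\inf_{\text{learners}}\ \sup_{f\in\mathcal F}\ \mathbb E\min_{w\in\mathbb R^{TL}}\|\hat Y_w-f\|^2. \tag{1}$$
The weights in (1) know both $f$ and the fitted SPFs. A lower bound on $\mathcal R$ therefore applies to stacking with data reuse, to every cross-validation scheme for the weights, and to every constraint or penalty on them.

The oracle inequality of Ren et al. evaluates weights at the large-sample limits of the SPFs. Criterion (1) evaluates the fitted stack, which is the function used for prediction.

## 3 Stacking and additive estimation

Consider a covariate with $p$ levels and $m$ sources of data. A source may be a study or part of one. Level $b$ has mean outcome $\theta_b$, about which source $k$ provides data $Z_{b,k}$.

The vectors $(\theta_b,Z_{b,1},\dots,Z_{b,m})$, $b\le p$, are independent copies of $(\theta,Z)$. Here $\theta$ has a finitely supported distribution $G$ on $\mathbb R$. Given $\theta$, the $Z_k$ are independent with laws $Q_{k,\theta}$.

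Training set $t$ consists of the sources in $s_t\subset\{1,\dots,m\}$. Its SPFs are vectors in $\mathbb R^p$ that may depend on the seed and on all of $(Z_{b,k}:b\le p,\ k\in s_t)$. Write $Z_s=(Z_k)_{k\in s}$ and define the *additive risk*
$$\mathcal A(G)=\inf_{\phi_1,\dots,\phi_T}\mathbb E\Big(\theta-\sum_{t\le T}\phi_t(Z_{s_t})\Big)^2,$$
where the infimum is over measurable functions.

**Proposition 1.** *Fix $m$, $s_1,\dots,s_T$, $G$ and the laws $Q_{k,\theta}$. Assume that, for each $k$, these laws are mutually absolutely continuous as $\theta$ varies. If $p\to\infty$ and $\log L=o(\log p)$, then*
$$\inf_{\text{learners}}\ \mathbb E\min_{w\in\mathbb R^{TL}}\frac1p\sum_{b\le p}(\hat Y_{w,b}-\theta_b)^2\ \longrightarrow\ \mathcal A(G).$$
*For every $p$, one SPF per training set and equal weights suffice to attain risk $\mathcal A(G)$.*

Thus a stack can reach the Bayes risk of the merged data exactly when the posterior mean $\mathbb E(\theta\mid Z)$ is additive over the training sets. The proposition does not say that weighting is useless for given learners. It says that, in this model, any benefit of weighting could have been built into the learners.

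The proof never bounds the weights. It replicates the sources and counts dimensions, since an interaction among sources takes many more values across the replicates than the SPFs do. This step resembles replication arguments in multiparty communication complexity (Babai et al., 1992).

## 4 Properties of libraries of training sets

### 4.1 Libraries with and without overlap

The minimax rate over $\mathcal F$ for the merged data is $N^{-2/3}$ (see Donoho and Johnstone, 1998). The next result gives the factor that stacking loses.

**Proposition 2.** *Assume C1 and C2, fix $\alpha\in[1/T,1]$, and let*
$$\rho=\max\Big\{1,\ \frac1{\alpha\log(eT\alpha)}\Big\}.$$

*(i) Every sequence of libraries with at most $T$ sets, each of size at most $\alpha N$, satisfies*
$$\liminf_{n\to\infty}N^{2/3}\,\mathcal R(\mathcal D,L)\ge c\rho^{1/3}.$$

*(ii) There are such libraries, and a single learner with SPFs bounded by 2, for which the equally weighted stack $\bar Y$ satisfies*
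$$\limsup_{n\to\infty}N^{2/3}\sup_{f\in\mathcal F}\mathbb E\|\bar Y-f\|^2\le C\rho^{1/3}.$$
*When $T\alpha=1$, the library can be any partition into $T$ equal parts.*

The construction in (ii) is a form of subbagging (Bühlmann and Yu, 2002). It respects the boundedness assumption and the constraint $\|w\|_1\le1$ used by Ren et al. The lower bound needs neither.

To see where the logarithm comes from, note that $d$ randomly drawn observations lie in a common training set with probability at most $T\alpha^d$. This limits the interactions of order $d$ available to an additive estimator. Its mean is then close to a polynomial in the signal of degree about $\log(eT\alpha)$. Such a polynomial cannot change quickly from suppressing small coefficients to preserving large ones, and efficient estimation over $\mathcal F$ requires this change.

### 4.2 Libraries of whole studies

It may be impractical to split studies. Let $\mathcal D_r$ contain all $\binom Kr$ unions of $r$ studies.

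**Proposition 3.** *Assume C1 and C2, let $K\ge3$, and put $\rho_r=\max\{1,K/(r^2\log K)\}$. For $1\le r\le K$,*
$$\liminf_{n\to\infty}N^{2/3}\,\mathcal R(\mathcal D_r,L)\ge c\rho_r^{1/3}.$$
*If $r\ge\log K$, there is a single learner with SPFs bounded by 2 whose equally weighted stack on $\mathcal D_r$ satisfies*
$$\limsup_{n\to\infty}N^{2/3}\sup_{f\in\mathcal F}\mathbb E\|\bar Y-f\|^2\le C\rho_r^{1/3}.$$

The table collects the consequences. Each entry is sharp up to absolute constants.

| Library | Risk relative to merging |
|---|---|
| The $K$ studies | $K^{1/3}$ |
| Disjoint groups of $r$ studies, with $r$ dividing $K$ | $(K/r)^{1/3}$ |
| The best $T\ge K$ sets of size $n$ | $\max\{1,K/\log(eT/K)\}^{1/3}$ |
| All unions of $r\ge\log K$ studies | $\max\{1,K/(r^2\log K)\}^{1/3}$ |

To match merging, sets of the size of one study must be exponentially numerous in $K$. Disjoint groups must contain a fixed fraction of the studies. Overlapping groups need only order $\sqrt{K/\log K}$ studies each.

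**Remark 1.** The lower bounds persist for generalist prediction with heterogeneous studies. Suppose study $k$ has regression function $f+g_k$, where the $g_k$ are independent, centered, and have a common law that does not depend on $f$. Learners given homogeneous data can generate the $g_k$ from their seed and add them to the outcomes, so the heterogeneous problem is no easier. The upper bounds are proved only under C1.

**Remark 2.** Some restriction on $L$ is necessary, since the indicators of $L$ equal intervals give the oracle an error of at most $1/L$. The constants $c$ and $C$ are absolute, but the sample size at which the bounds take effect may depend on $K$, $T$ and $\alpha$. We do not treat $T$ growing with $n$, and we do not prove the upper bound of Proposition 3 for $2\le r<\log K$.

## A Proof of Proposition 1

Fix learners for each $p$. Let $V\subset\mathbb R^p$ be the span of the SPFs, $\Pi_V$ its orthogonal projection, and $|\cdot|$ the Euclidean norm. The oracle loss is $p^{-1}|\boldsymbol\theta-\Pi_V\boldsymbol\theta|^2$, where $\boldsymbol\theta=(\theta_b)_{b\le p}$.

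Let $\mathcal H$ be the $L^2$ space of $(\theta,Z)$. For $h\in\mathcal H$, let $\mathbf h\in\mathbb R^p$ have entries $h(\theta_b,Z_{b,1},\dots,Z_{b,m})$. Call $h$ *negligible* if $\mathbb E|\Pi_V\mathbf h|^2=o(p)$. Since $\mathbb E|\Pi_V\mathbf h|^2\le p\,\mathbb Eh^2$, the negligible functions form a closed linear subspace of $\mathcal H$.

The decomposition of Hoeffding (1948), applied conditionally on $\theta$, gives an orthogonal sum $\mathcal H=\bigoplus_I\mathcal H_I$ over $I\subset\{1,\dots,m\}$. The space $\mathcal H_I$ consists of the functions of $(\theta,Z_I)$ that integrate to zero against $Q_{k,\theta}$ in each coordinate $k\in I$. Define the closed subspaces
$$\mathcal M_1=\{h\in\mathcal H: h\text{ is a function of }Z\},\qquad \mathcal M_2=\bigoplus_{I:\ I\subset s_t\text{ for some }t}\mathcal H_I .$$

*Step 1: every $h\in\mathcal M_1^\perp$ is negligible.* Here $\mathbb E(h\mid Z)=0$. Truncating and recentering shows that bounded functions are dense in $\mathcal M_1^\perp$, so assume $|h|\le B$. Given all the data and the seed, $V$ is fixed and the entries of $\mathbf h$ are independent and centered. Hence $\mathbb E|\Pi_V\mathbf h|^2\le B^2TL=o(p)$.

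*Step 2: every $h\in\mathcal M_2^\perp$ is negligible.* It suffices to take $h\in\mathcal H_I$, where $I$ is contained in no $s_t$. Projection onto $\mathcal H_I$ preserves boundedness, so we may again assume $|h|\le B$. Put $d=|I|$ and $M=\lfloor p^{1/d}\rfloor$.

Given $\boldsymbol\theta$, draw $M$ independent copies of the entire data of each source in $I$. Keep one copy of the other sources and of the seed. Each $i\in\{1,\dots,M\}^I$ selects one copy of each source in $I$. It yields a pair $(V^i,\mathbf h^i)$ with the law of $(V,\mathbf h)$.

Every training set omits a source in $I$, so each SPF takes at most $M^{d-1}$ values as $i$ varies. Therefore $V^+=\sum_iV^i$ has dimension at most $TLM^{d-1}$. With $S=\sum_i\mathbf h^i(\mathbf h^i)^\top$,
$$\sum_i|\Pi_{V^i}\mathbf h^i|^2\le\operatorname{tr}(\Pi_{V^+}S)\le (TLM^{d-1})^{1/2}\|S\|_F .$$

If $i\ne i'$, then $\langle\mathbf h^i,\mathbf h^{i'}\rangle$ is a sum of $p$ independent terms bounded by $B^2$. Each term has mean zero, as one sees by integrating over a copy used by $i$ and not by $i'$. Thus
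$$\mathbb E\|S\|_F^2=\sum_{i,i'}\mathbb E\langle\mathbf h^i,\mathbf h^{i'}\rangle^2\le B^4(M^dp^2+M^{2d}p)\le2B^4M^dp^2 .$$
Taking expectations in the previous display and dividing by $M^d$ gives
$$\mathbb E|\Pi_V\mathbf h|^2\le B^2p\sqrt{2TL/M}=o(p).$$

*Step 3: conclusion.* Let $g^*$ be the projection of $\theta$ onto $\mathcal M_1\cap\mathcal M_2$, and let $h=\theta-g^*$. Then $h$ lies in
$$(\mathcal M_1\cap\mathcal M_2)^\perp=\overline{\mathcal M_1^\perp+\mathcal M_2^\perp},$$
so it is negligible. Since $\mathbb E(h\theta)=\mathbb Eh^2$,
$$\mathbb E\langle\mathbf h,\boldsymbol\theta-\Pi_V\boldsymbol\theta\rangle=p\,\mathbb Eh^2-\mathbb E\langle\Pi_V\mathbf h,\boldsymbol\theta\rangle=p\,\mathbb Eh^2+o(p).$$
By the Cauchy–Schwarz inequality, every sequence of learners satisfies
$$\liminf_{p\to\infty}p^{-1}\mathbb E|\boldsymbol\theta-\Pi_V\boldsymbol\theta|^2\ge\mathbb Eh^2. \tag{2}$$

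Fix $\theta_0$ in the support of $G$. Because $g^*\in\mathcal M_1\cap\mathcal M_2$, we have $g^*(Z)=\sum_t\phi_t(Z_{s_t})$ almost surely under $\theta_0$, with each $\phi_t$ square-integrable under $\theta_0$. By mutual absolute continuity, the identity holds almost surely under every $\theta$. Hence $\mathcal A(G)\le\mathbb Eh^2$.

Conversely, any additive estimator is an equally weighted stack, with SPF $t$ applying $T\phi_t$ to each level. So the infimum in the proposition is at most $\mathcal A(G)$ for every $p$. Together with (2), this proves the limit and shows that $g^*$ attains $\mathcal A(G)$. ∎

## B Proof of Proposition 2

Both bounds reduce estimation over $\mathcal F$ to scalar problems with a first-moment constraint, following Donoho and Johnstone (1998).

### B.1 The lower bound

The first lemma combines a Hermite expansion, as in the bounds of Bhattacharyya (1946), with an inequality for derivatives of polynomials. Nisan and Szegedy (1994) use inequalities of this kind to bound the degree of Boolean functions.

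**Lemma 1.** *Let $Q_{k,\theta}=N(\theta,1/\nu_k)$, where $\nu_k>0$, $\sum_k\nu_k\le1$, and $\sum_{k\in s_t}\nu_k\le\alpha$ for every $t\le T$. There is a finitely supported $G$ with*
$$\mathbb E|\theta|\le18\rho^{-1/2}\qquad\text{and}\qquad\mathcal A(G)\ge1/128 .$$

*Proof.* Put
$$\Gamma=T\alpha,\qquad d_0=\lceil\log(e\Gamma)\rceil,\qquad \lambda=(e^5\alpha d_0)^{-1/2},\qquad R=d_0\lambda .$$
Since $d_0\le2\log(e\Gamma)$, we have $\min(1,1/\lambda)\le18\rho^{-1/2}$.

If $\lambda<1$, take $G$ uniform on $\{-1,1\}$. The total precision is at most 1, so any estimator fails to have the sign of $\theta$ with probability at least $\mathbb P(N(0,1)>1)>1/128$. This proves the claim in that case.

Now suppose $\lambda\ge1$. For $j=1-d_0,\dots,d_0$, let
$$x_j=\frac{(2j-1)\pi}{2d_0},\qquad a_j=R\sin x_j .$$
Let $G$ give mass $|2j-1|^{-5/2}/(8\lambda^2)$ to each $a_j$, adding masses where nodes coincide, and give the remaining mass to 0. We have $\sum_{j\in\mathbb Z}|2j-1|^{-3/2}<4$ and $|a_j|\le\pi\lambda|2j-1|/2$. Hence $G(\{0\})\ge1/2$ and $\mathbb E|\theta|\le1/\lambda$.

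Let $g^*$ be the optimal additive estimator from Appendix A. Write $\mathbb E_a$ for expectation given $\theta=a$, and put $v=\mathbb E_0(g^*)^2$ and $\mu(a)=\mathbb E_ag^*$.

Expand $g^*$ in the orthonormal Hermite basis under $\theta=0$, indexed by $\mathbf d=(d_1,\dots,d_m)$. Its coefficient vanishes unless the support of $\mathbf d$ lies in some $s_t$. The likelihood ratio of $a$ to 0 has coefficients $\prod_k(a\sqrt{\nu_k})^{d_k}/\sqrt{d_k!}$. Parseval's identity gives $\mu(a)=\sum_{d\ge0}\mu_da^d$. The Cauchy–Schwarz inequality and the multinomial theorem then give
$$\mu_1^2\le v,\qquad \mu_d^2\le v\,T\alpha^d/d!\quad(d\ge1).$$

Since $\alpha R^2=e^{-5}d_0$, for $d>d_0$ we have
$$\mu_d^2R^{2d}\le v\Gamma R^2\Big(\frac{e\alpha R^2}{d-1}\Big)^{d-1}\le v\Gamma R^2e^{-4(d-1)} .$$
Using $\Gamma\le e^{d_0-1}$, we obtain
$$\sum_{d>d_0}|\mu_d|R^d\le\sqrt v\,Re^{-d_0}\le\lambda\sqrt v. \tag{3}$$

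The interpolation formula of Riesz (1914) states that a trigonometric polynomial $\tau$ of degree at most $d_0$ satisfies
$$\tau'(0)=d_0\sum_j(-1)^{j+1}\kappa_j\tau(x_j),\qquad \kappa_j=\frac1{4d_0^2\sin^2(x_j/2)},\qquad\sum_j\kappa_j=1 .$$
Because $|x_j|<\pi$, we have $\kappa_j\le(2j-1)^{-2}$. Apply the formula to $\tau(x)=P(R\sin x)$, where $P(a)=\sum_{d\le d_0}\mu_da^d-a$. Then $\tau'(0)=R(\mu_1-1)$, and (3) yields
$$\lambda(1-2\sqrt v)\le\sum_j\kappa_j|\mu(a_j)-a_j|\le2\Big(\sum_j|2j-1|^{-5/2}(\mu(a_j)-a_j)^2\Big)^{1/2}.$$
The risk at $a_j$ is at least the squared bias, so
$$\mathcal A(G)\ge\frac v2+\frac{(1-2\sqrt v)_+^2}{32}\ge\frac1{128}.$$
The last inequality follows by considering $v\ge1/16$ and $v<1/16$ separately. ∎

*Proof of Proposition 2(i).* Add empty sets if needed, so that the library has $T$ members. Divide the observations into $m=2^T$ sources according to the training sets that contain them. Each $D_t$ is then the union of the sources in a fixed set $s_t$.

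Pass to a subsequence that realizes the limit inferior and on which the fraction of observations in each source $k$ converges, say to $\pi_k$. Put $\nu_k=(\pi_k+\alpha/m)/2$. These numbers satisfy the hypotheses of Lemma 1. Take its prior $G$, and set
$$\eta=18\rho^{-1/2},\qquad p=\big\lfloor(N/(6\eta^2))^{1/3}\big\rfloor,\qquad\delta^2=p/(3N).$$
Draw $\theta_1,\dots,\theta_p$ independently from $G$. Let $f=\delta\theta_b$ on the $b$th of $p$ equal intervals. The supremum norm and total variation of $f$ are at most $2\delta\sum_b|\theta_b|$. With probability tending to one, this is at most $4\delta p\eta\le1$, so $f\in\mathcal F$.

Let $E$ be the event that each source $k$ has at most $3\nu_kN/p=\nu_k/\delta^2$ covariates in each interval. The expected counts are eventually at most $2\nu_kN/p$. Chernoff's inequality and a union bound give $\mathbb P(E)\to1$.

Conditionally on covariates in $E$, the outcomes can be simulated from independent $Z_{b,k}\sim N(\theta_b,1/\nu_k)$. For source $k$ and interval $b$, take the outcome vector to be $\delta Z_{b,k}\mathbf 1$ plus an independent centered Gaussian vector with covariance
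$$I-(\delta^2/\nu_k)\mathbf 1\mathbf 1^\top .$$
This matrix is positive semidefinite on $E$, and the simulated outcomes have the correct law. Include the covariates and the added noise in the seed. SPF $t$ then depends only on the seed and on $(Z_{b,k}:b\le p,\ k\in s_t)$.

Replacing each SPF by its averages over the intervals cannot increase the loss. If $V$ is the span of these vectors of averages, then
$$\min_w\|\hat Y_w-f\|^2\ge\frac1{3N}|\boldsymbol\theta-\Pi_V\boldsymbol\theta|^2 .$$
Since $|\boldsymbol\theta|^2=O(p)$, the event $f\notin\mathcal F$ contributes $o(p)$ to $\mathbb E|\boldsymbol\theta-\Pi_V\boldsymbol\theta|^2$. Also $\log L=o(\log p)$. Proposition 1 and Lemma 1 now give
$$\mathcal R(\mathcal D,L)\ge\frac p{3N}\Big(\frac1{128}-o(1)\Big),$$
and the choice of $p$ proves (i). ∎

### B.2 The upper bound

Call a family of subsets of $\{1,\dots,m\}$ *balanced* if its members have a common positive size and every source belongs to the same number of them. We write $\operatorname{avg}$ for a uniform average.

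The next construction uses unbiased estimation of trigonometric functions of a normal mean, as in Lepski et al. (1999). Its parameter $J$ is zero in this appendix and positive in Appendix C.

**Lemma 2.** *Let $Z_1,\dots,Z_m$ be independent $N(a,m)$. Let $\mathcal B$ be a balanced family of sets of size $q$, and put $c_{ss'}=m|s\cap s'|/q^2$. Suppose that an integer $J\ge0$ and a number $\lambda_0\ge1$ satisfy*
$$4^{-J}\lambda_0^2\operatorname*{avg}_{s,s'\in\mathcal B}\big(e^{9c_{ss'}/\lambda_0^2}-1\big)\le50. \tag{4}$$
*For each $\lambda\ge\lambda_0$ there is an estimator $g$ such that, for all $a\in\mathbb R$,*
$$\mathbb E_a(g-a)^2\le C\{\lambda|a|+(\lambda_0/\lambda)^4\}. \tag{5}$$
*It is the average, over $s\in\mathcal B$ and $k_1,\dots,k_J\le m$, of terms $\phi$ that depend only on the sources in $s\cup\{k_1,\dots,k_J\}$. These terms satisfy*
$$|\phi-a|\le B\lambda\big(1+\max_k|Z_k-a|\big)^B \tag{6}$$
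*for a constant $B$ that does not depend on $a$ or $\lambda$.*

*Proof.* Let $\bar Z_s$ be the mean over $s$, let $\bar Z\sim N(a,1)$ be the overall mean, and put $\xi_s=\bar Z_s-\bar Z$. The $\xi_s$ are centered, jointly Gaussian and independent of $\bar Z$. They have covariances $c_{ss'}-1$ and common variance $v=m/q-1$. Balance gives $\operatorname{avg}_s\xi_s=0$.

Define
$$F_s(\tau)=\exp\Big\{\frac{\mathrm i(\bar Z_s-\tau\xi_s)}\lambda+\frac{1+(1-\tau)^2v}{2\lambda^2}\Big\},\qquad U_s=\sum_{j=0}^J\frac{F_s^{(j)}(0)}{j!},$$
and let $g=\operatorname{avg}_s(\bar Z_s-\lambda\operatorname{Im}U_s)$.

We have $U_s=e^{\mathrm i\bar Z_s/\lambda}\sum_{j\le J}\beta_j\xi_s^j$, with deterministic coefficients that are bounded uniformly in $\lambda\ge1$. For $j\le J$,
$$\xi_s^j=\operatorname*{avg}_{k_1,\dots,k_J}\ \prod_{l\le j}(\bar Z_s-Z_{k_l}).$$
This gives the stated representation of $g$ and the bound (6).

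To prove (5), let $\mathrm{He}_d$ be the Hermite polynomials defined by $e^{z\xi-z^2v/2}=\sum_dz^d\mathrm{He}_d(\xi)/d!$. Put $S_d=\operatorname{avg}_s\mathrm{He}_d(\xi_s)$. The $S_d$ are orthogonal, $S_1=0$, and
$$\mathbb ES_d^2=d!\operatorname*{avg}_{s,s'}(c_{ss'}-1)^d .$$
With $U^*=\exp\{\mathrm i\bar Z/\lambda+1/(2\lambda^2)\}$,
$$\operatorname*{avg}_sF_s(\tau)=U^*\sum_{d\ge0}(1-\tau)^d(\mathrm i/\lambda)^dS_d/d! .$$
This series converges locally uniformly in $\tau$. For $d\ge1$ we have $\sum_{j\le J}(-1)^j\binom dj=(-1)^J\binom{d-1}J$. Therefore $\operatorname{avg}_sU_s=U^*(1+\Delta)$, where
$$\Delta=(-1)^J\sum_{d\ge2}\binom{d-1}J\Big(\frac{\mathrm i}\lambda\Big)^d\frac{S_d}{d!}.$$

The inequality $\binom{d-1}J\le3^d2^{-J}$ and orthogonality give
$$\mathbb E|\Delta|^2\le4^{-J}\operatorname*{avg}_{s,s'}\big(e^{9(c_{ss'}-1)/\lambda^2}-1\big).$$
By (4), this is at most $50/\lambda_0^2$ when $\lambda=\lambda_0$. The real part of $\Delta$ contains the even $d\ge2$, and the imaginary part contains the odd $d\ge3$. Hence, for $\lambda\ge\lambda_0$,
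$$\mathbb E(\operatorname{Re}\Delta)^2\le50\lambda_0^2/\lambda^4,\qquad\mathbb E(\operatorname{Im}\Delta)^2\le50\lambda_0^4/\lambda^6. \tag{7}$$

Put $g_0=\bar Z-\lambda\operatorname{Im}U^*$. Its mean is $\mu(a)=a-\lambda\sin(a/\lambda)$, so its squared bias is at most $\lambda|a|$. Its Hermite expansion gives
$$\operatorname{Var}_a g_0=\sum_{d\ge1}\frac{\mu^{(d)}(a)^2}{d!}\le\frac{3|a|}\lambda+\frac1{\lambda^4}.$$
Here we used $(1-\cos x)^2\le2|x|$, $\sin^2x\le|x|$, and $|\mu^{(d)}|\le\lambda^{1-d}$ for $d\ge3$. Finally,
$$g-g_0=-\lambda e^{1/(2\lambda^2)}\{\sin(\bar Z/\lambda)\operatorname{Re}\Delta+\cos(\bar Z/\lambda)\operatorname{Im}\Delta\}.$$
The variable $\Delta$ is independent of $\bar Z$, and $\mathbb E_a\sin^2(\bar Z/\lambda)\le\lambda^{-2}+|a|/\lambda$. Thus (7) gives
$$\mathbb E_a(g-g_0)^2\le C\{|a|/\lambda+(\lambda_0/\lambda)^4\},$$
which proves (5). ∎

The next lemma transfers the scalar bound to regression.

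**Lemma 3.** *Fix $m$, a balanced family $s_1,\dots,s_T$ and $\lambda_0\ge1$. Suppose that, for each $\lambda\ge\lambda_0$, there are functions $\phi_t(Z_{s_t})$ satisfying (6) whose average satisfies (5). Under C1, form any $m$ disjoint sources of $\lfloor N/m\rfloor$ observation indices, and let $D_t$ be the union of those in $s_t$. Then there are SPFs bounded by 2, one per set, whose average satisfies*
$$\limsup_{N\to\infty}N^{2/3}\sup_{f\in\mathcal F}\mathbb E\|\bar Y-f\|^2\le C\lambda_0^{2/3}.$$

*Proof.* In this proof, $O(\cdot)$ and $o(\cdot)$ are uniform in $f$ but may depend on $m$, $B$ and $\lambda_0$.

*Empirical coefficients.* Divide $[0,1]$ into $P$ equal cells, where $P$ is a power of two with $N^{0.9}\le P<2N^{0.9}$. Let $n_0=\lfloor N/(2mP)\rfloor$ and $N'=mPn_0\sim N/2$. By Chernoff's inequality, with probability $1-o(1/N)$ every source has at least $n_0$ observations in every cell. Condition on such covariates.

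Let $\tilde f_k$ be the step function whose value on a cell is the mean of the first $n_0$ outcomes of source $k$ in that cell. Let $\psi$ range over the constant function 1 and the orthonormal Haar functions of levels $j$ with $2^j\le N^{0.7}$. Define
$$Z_{\psi,k}=\sqrt{N'}\langle\tilde f_k,\psi\rangle,\qquad a_\psi=\sqrt{N'}\langle f,\psi\rangle .$$
For each $\psi$, the $Z_{\psi,k}$ are independent $N(a_\psi+\delta_{\psi,k},m)$, with shifts $\delta_{\psi,k}$ determined by $f$ and the covariates.

The oscillations of $f$ on disjoint intervals sum to at most 1. Consequently,
$$\sum_{\psi\text{ at level }j}|\langle f,\psi\rangle|\le2^{-j/2},\qquad\sum_{\psi\text{ at level }j}|\delta_{\psi,k}|\le\sqrt N\,2^{j/2}/P. \tag{8}$$
The shift for the constant function is at most $\sqrt N/P$. Hence $\sum_{\psi,k}|\delta_{\psi,k}|=O(N^{-0.05})$.

*The learner.* Choose $j_0$ with $2^{j_0}\le(\lambda_0^2N)^{1/3}<2^{j_0+1}$. SPF $t$ estimates $a_\psi$ as follows.

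- For the constant function and levels $j<j_0$, it takes the mean of $Z_{\psi,k}$ over $k\in s_t$.
- For the retained levels $j\ge j_0$, it applies $\phi_t$ with $\lambda_j=\lambda_02^{(j-j_0)/3}$. Note that $\lambda_j=O(N^{1/8})$.

It divides these estimates by $\sqrt{N'}$ and sets all finer coefficients to zero.

*The risk.* The first bound in (8) holds at every level, so the omitted levels contribute $O(N^{-0.7})$. If the shifts were zero, (5) and (8) would bound the total risk for the retained $a_\psi$ by
$$2^{j_0}+C\sum_{j\ge j_0}\big\{\lambda_j\sqrt N\,2^{-j/2}+2^j2^{-4(j-j_0)/3}\big\}\le C(\lambda_0^2N)^{1/3}.$$

For one coefficient, the chi-squared divergence between the shifted and unshifted laws is $\exp(\sum_k\delta_{\psi,k}^2/m)-1$. By (6), the unshifted fourth moment of the error is $O(N^{1/2})$. The Cauchy–Schwarz inequality shows that the shifts change the risk for this coefficient by $O(N^{1/4}\sum_k|\delta_{\psi,k}|)$. The total change is $o(N^{1/3})$. Dividing by $N'$ gives the claimed bound.

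*Boundedness.* With probability $1-o(1/N)$, all retained coefficients satisfy $|Z_{\psi,k}-a_\psi|\le\log N$. On this event, (6) shows that each SPF is uniformly within
$$O\big(N^{0.35+0.125-0.5}(\log N)^{B+1}\big)=o(1)$$
of the Haar projection of $f$, which is bounded by 1. Clip each SPF to $[-2,2]$, and let it be zero if one of its sources lacks $n_0$ observations in some cell. For large $N$, these modifications matter only with probability $o(1/N)$, and the loss is always at most 9. ∎

*Proof of Proposition 2(ii).* Let $H=\lceil1/\alpha\rceil\le T$ and $\gamma=\lfloor T/H\rfloor$. Index $m=H^\gamma$ sources by $\{1,\dots,H\}^\gamma$. Let $\mathcal B$ consist of the $\gamma H\le T$ sets obtained by fixing one coordinate at one value. This family is balanced, and each set contains at most $\alpha N$ observations. We have $c_{ss}=H$, and $c_{ss'}\le1$ for distinct members.

Put $\rho'=\max\{1,H/\log(e\gamma)\}$, $\lambda_0^2=9\rho'$ and $u=H/\rho'\le\log(e\gamma)$. With $J=0$, the left side of (4) is at most
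$$\frac9\gamma\cdot\frac{e^u-1}u+9\rho'(e^{1/\rho'}-1)\le18e<50 .$$
Since $H\le2/\alpha$ and $\gamma\ge T\alpha/4$, we have $\rho'\le6\rho$. Lemmas 2 and 3 now give the bound. If $T\alpha=1$, then $H=T$ and $\gamma=1$, so the training sets are the sources themselves. ∎

## C Proof of Proposition 3

For the lower bound, apply Proposition 2(i) with $T=\binom Kr$ and $\alpha=r/K$. Then $T\alpha=\binom{K-1}{r-1}\le K^{r-1}$. Hence $\log(eT\alpha)\le r\log K$ and $\rho\ge\rho_r$.

For the upper bound, take the $m=K$ studies as sources. Let
$$r'=\min\{r,\lceil\sqrt K\rceil\},\qquad q=\lceil r'/2\rceil,\qquad J=\lfloor r'/2\rfloor .$$
Then $r'\ge\log K$ and $q\le\sqrt K$. Let $\mathcal B$ contain all sets of $q$ studies, and put
$$\lambda_0^2=\max\Big\{1,\frac{72K}{q^2\log K}\Big\}\le288\rho_r,\qquad u=\frac{9K}{q^2\lambda_0^2}\le\frac{\log K}8\le\frac{r'}8 .$$

A given set $I$ lies in a uniformly chosen member of $\mathcal B$ with probability at most $(q/K)^{|I|}$. Expanding $e^{u|s\cap s'|}=\sum_{I\subset s\cap s'}(e^u-1)^{|I|}$ therefore gives
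$$\operatorname*{avg}_{s,s'}e^{u|s\cap s'|}\le e^y,\qquad\text{where } y=\frac{q^2}K(e^u-1)\le q .$$
Also $\lambda_0^2y=9(e^u-1)/u\le9e^u$. Using $e^y-1\le ye^y$, the left side of (4) is at most
$$9\cdot4^{-J}e^{u+q}\le9\cdot2^{1-r'}e^{5r'/8+1/2}\le18\sqrt e<50 .$$

Lemma 2 thus gives an estimator satisfying (5) whose terms each involve at most $q+J\le r$ studies. To distribute the terms over $\mathcal D_r$, draw a term uniformly. Then draw uniformly a set $s_t$ of $r$ studies containing its index set $s\cup\{k_1,\dots,k_J\}$. By symmetry, $s_t$ is uniform over all sets of $r$ studies.

Let $\phi_t$ be the conditional average of the term given $s_t$, with the data held fixed. It depends only on $Z_{s_t}$ and satisfies (6), and the equally weighted average of the $\phi_t$ is the estimator of Lemma 2. Lemma 3 now gives the bound $C\lambda_0^{2/3}\le C\rho_r^{1/3}$. ∎
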